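# When Can an Outlier Be Separated from Every Change?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor raises an alarm when a statistic of the last $n$ samples crosses a threshold. We ask when a second test can dismiss all but an exponentially small fraction of the false alarms (outliers) while confirming the alarms caused by every possible change. We study alphabets of size proportional to $n$. For concave Lipschitz monitors with no kink at unseen letters, at almost every threshold, separation is possible if and only if Sanov's formula gives the wrong exponent. Equivalently, a change to the information projection itself fails to reach the threshold. No additivity or symmetry is assumed. For additive monitors, concave or not, separation is impossible at all thresholds if and only if the scores have completely monotone second differences. Consequently, with more than one sample per letter, the false alarm probability of the total variation test can be cut exponentially at a vanishing cost in power. That of the generalized likelihood ratio test cannot.

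## I. Introduction

An alarm has two possible explanations. The source may have changed, or an unchanged source may have produced a rare string, an outlier. Sargun and Koksal [1] proposed to tell these apart with a second test. Their monitor fires when the empirical distribution enters a convex set. An outlier should then resemble the information projection $f^*$ of the pre-change distribution on that set [2], so their test dismisses the alarms that fall near $f^*$.

On a fixed alphabet this idea has a blind spot. A real change to a distribution near $f^*$ looks like an outlier, so no second test improves the false alarm exponent without giving up some change that the monitor detects. However, the running time experiments of [1] use thousands of letters and a comparable number of samples. Sanov's theorem does not apply in that regime. We show that the blind spot can then disappear, and we determine when it does.

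Testing on large alphabets has been studied extensively. Large deviations of additive statistics go back at least to [3]. Sharp constants and optimized additive tests for prescribed classes of alternatives appear in [4]–[7], with product priors used as in [8]. Those works fix the alternatives and look for a good statistic, whereas we ask which statistics have false alarms that no change can imitate. A second line of work gives sufficient conditions for a tilted measure to be close to a product or a mixture of products [9]–[11]. Our main theorem goes in the opposite direction: if $f^*$ does not explain the outliers of a concave monitor, then no mixture of changes does, however many components it has.

The contributions are the following.

- For concave monitors we prove a necessary and sufficient condition for separation (Theorem 2). It can be checked with one convex program and one simulation. Its boundary hypothesis cannot be dropped.
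- For additive monitors we give a complete classification (Theorem 7). It shows that tests which are admissible in the classical sense [12] can be improved exponentially at a vanishing cost.
- We show that the gap between two exponents is exactly the gain in average run length that is available without losing a change (Corollary 8).

## II. Model and Problem Statement

For each window length $n$, let $\mathcal A$ be an alphabet of $m$ letters and let $f_0$ be a known pre-change probability mass function (p.m.f.). We assume
$$0<\lambda_-\le \lambda_a:=nf_0(a)\le\lambda_+\qquad(a\in\mathcal A),$$
so that $m$ is proportional to $n$. Let $N$ be the vector of letter counts in the window and $\hat f=N/n$. We write $P_f$ for the law of $n$ i.i.d. samples from $f$, $P_0=P_{f_0}$, and $P_\pi=\int P_f\,\pi(df)$.

Relative entropy is $I(\cdot\|\cdot)$, where a random variable stands for its law, and mutual information is $\mathrm{MI}$. The Poisson law with mean $\theta$ is $p_\theta$, and $\Pi=\bigotimes_a p_{\lambda_a}$. We write $\nu(h)=\sum_k\nu(k)h(k)$, $\Delta h(k)=h(k+1)-h(k)$ and $|x|=\sum_a x_a$.

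A *monitor* is a function $F:[0,\infty)^{\mathcal A}\to\mathbb R$ with $F(0)=0$ that is $L$-Lipschitz in $\ell_1$. Put
$$q(f)=F(nf)/n,\qquad \bar q(f)=\mathbb E_f\,q(\hat f),\qquad A_c=\{q(\hat f)\ge c\}.$$
The event $A_c$ is the alarm. The function $F$ may depend on $n$, but $\lambda_\pm$, $L$ and $c$ do not.

A second test selects a set $B\subseteq A_c$ of confirmed alarms. We call it *harmless* if
$$\sup_f P_f(A_c\setminus B)\to0,$$
where the supremum is over **all** p.m.f.s. The outliers are *separable at $c$* if some harmless test satisfies $P_0(B\mid A_c)\le e^{-\delta n}$ for some $\delta>0$ and all large $n$.

We compare the Sanov, outlier and change exponents
$$E^n_{\rm S}(c)=\min_{q(f)\ge c}I(f\|f_0),\qquad E^n_{\rm O}(c)=-\frac1n\log P_0(A_c),\qquad E^n_{\rm C}(c)=\min_{\pi(\bar q\ge c)=1}\frac1nI(P_\pi\|P_0).$$
An empty minimum is $\infty$. All three are nondecreasing in $c$. By Helly's theorem we may pass to a subsequence on which they converge pointwise to $E_{\rm S},E_{\rm O},E_{\rm C}$.

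A threshold $c$ is *regular* if $E_{\rm O}(c)<\infty$, the $[0,\infty]$-valued function $E_{\rm C}$ is continuous at $c$, and for some $s<\infty$,
$$E_{\rm O}(c')\ge E_{\rm O}(c)-s(c-c')\qquad\text{for all }c'<c.\tag{1}$$
Monotone functions are differentiable almost everywhere, so almost every $c$ with $E_{\rm O}(c)<\infty$ is regular.

## III. Motivation

For concave $q$, let $f^*$ be the minimizer in $E^n_{\rm S}(c)$. The Pythagorean inequality [2], applied to each $\hat f$ in the alarm region, gives on any alphabet
$$P_0(A_c)\le e^{-nE^n_{\rm S}(c)}\,P_{f^*}(A_c).\tag{2}$$

Suppose first that the alphabet is fixed and $c<\max q$. There are changes $f$ arbitrarily near $f^*$ with $q(f)>c$. A harmless test must confirm them, so by Stein's lemma its exponent is at most $I(f^*\|f_0)$. By (2), the monitor alone already achieves this exponent.

Now let $m=n$ and let $f_0$ be uniform. Fix a watch list of $n/10$ letters, and raise an alarm when 99% of them have been seen. This monitor is concave. With probability $e^{-n/10-O(\log n)}$, every listed letter appears exactly once, so an outlier needs only one sample per listed letter.

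A change cannot spread its samples so evenly. Since $1-e^{-4.55}<0.99$, it needs more than $4.55$ samples per listed letter on average. It is therefore harmless to confirm an alarm only if at least $0.45n$ samples fall in the list. By the Chernoff bound, the false alarm probability becomes at most $e^{-0.32n}$. The exponent has more than tripled.

## IV. Mixture Projection Test

To find the best harmless test, we project $P_0$ on the mixtures of changes that trigger the monitor.

1. Pick $\epsilon>0$ and let $\mathcal D=\{f:\ f\ge f_0/n,\ \bar q(f)\ge c-\epsilon\}$. If $\mathcal D$ is empty, dismiss every alarm.
2. Find the minimizer $P^\circ$ of $I(\cdot\|P_0)$ over the convex hull of $\{P_f:f\in\mathcal D\}$. Set $c^D=\frac1nI(P^\circ\|P_0)-\epsilon$.
3. When $q(\hat f)\ge c$, evaluate $D=\frac1n\log(P^\circ/P_0)$ on the window.
4. Confirm the alarm if $D\ge c^D$.

## V. Performance Guarantees

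### A. Composite Hypothesis Testing

The first theorem reduces separation to a comparison of exponents. It is a standard combination of projection and concentration. Put $\ell=\max\{2L,\log(n^2/\lambda_-)\}$.

**Theorem 1.** *(a) Let $n\ge4$ and $\epsilon\ge2\ell/\sqrt n$. The test of Section IV satisfies*
$$P_0(B)\le \exp\big(-n(E^n_{\rm C}(c-\epsilon)-\epsilon)\big).$$
*For every $f_1$ and $0\le j\le n$, a window with $j$ samples from $f_0$ and $n-j$ from $f_1$ lies in $A_c\setminus B$ with probability at most $\exp(-n\epsilon^2/(2\ell^2))$.*

*(b) Every harmless test satisfies $\limsup-\frac1n\log P_0(B)\le E_{\rm C}(c+)$.*

Taking $B=A_c$ shows that $E_{\rm O}(c)\le E_{\rm C}(c)$ at regular thresholds. There the outliers are separable exactly when this inequality is strict.

### B. Concave Monitors

We say that a concave $F$ has *no kink at unseen letters* if, for a constant $L'$ independent of $n$, it has at each integer point $x$ a supergradient $g(x)\in[-L,L]^{\mathcal A}$ such that
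$$F(x+ue_a)\ge F(x)+g_a(x)u-L'u^2\qquad\text{whenever }x_a=0,\ 0\le u\le1.\tag{3}$$
Here $e_a$ is the $a$th unit vector. The condition holds if $F$ is differentiable and each $\partial_aF$ is uniformly Lipschitz in $x_a$. It thus covers soft minima $-\log\sum_j w_je^{\langle v_j,x\rangle}$ of any number of linear statistics with $\|v_j\|_\infty\le L$. It also holds for every additive concave monitor that is interpolated linearly between integers.

**Theorem 2.** *Let $F$ be concave and satisfy (3), and let $c$ be regular. The following are equivalent.*

1. *The outliers are separable at $c$.*
2. *Sanov's formula fails: $E_{\rm O}(c)\ne E_{\rm S}(c)$.*
3. *A change to the information projection falls short of the threshold: $\limsup\bar q(f^*)<c$.*

*Thus, at $c$, either $E_{\rm S}=E_{\rm O}=E_{\rm C}$ or $E_{\rm S}<E_{\rm O}<E_{\rm C}$.*

When $q(f_0)<c$ we have $q(f^*)=c$. The third condition then says that the plug-in estimate $q(\hat f)$ has a nonvanishing bias under $f^*$.

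Condition (3) cannot be dropped. Let $m=n$ and let $f_0$ be uniform. Let $F(x)$ be the sum of the first $n/2$ coordinates plus the sum of the $n/10$ smallest coordinates. This function is concave and $q(f_0)=0.6$. By McDiarmid's inequality for the number of unseen letters, the second sum vanishes outside an event of $P_0$-probability $e^{-n/10}$. For $0.5<c<0.6$, it follows that $E_{\rm O}(c)$ is the binary divergence of $c$ from $1/2$. A change that puts mass $c$ on the first half attains this value. Hence $0=E_{\rm S}<E_{\rm O}=E_{\rm C}$.

The substance of Theorem 2 is that $E_{\rm S}<E_{\rm C}$ forces $E_{\rm O}<E_{\rm C}$. Given an arbitrary mixture of changes, we must find a cheaper way to raise the alarm. In Gaussian space one would contract the mixture toward $f^*$, in the spirit of displacement convexity [13]. Integer counts cannot be contracted, so we thin them and add fresh samples. This injects noise, which lowers a concave monitor. We cancel that noise by replacing Poisson counts with binomial counts of $M$ trials. Doing so removes variance of order $1/M$ at an entropy cost of order only $1/M^2$.

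Four lemmas carry this out. For $s\ge0$ and a random count vector $Y$, define
$$\mathcal L(Y)=I(Y\|\Pi)+s\,\mathbb E(nc-F(Y))^++sL\,\mathbb E\big||Y|-n\big|.$$
The first lemma shows that any $Y$ of small cost yields a likely outlier.

**Lemma 3.** *For every monitor, $\mathcal L(Y)\ge-\log\mathbb E_0\,e^{-sn(c-q(\hat f))^+}$. If $E_{\rm O}(c)<\infty$ and (1) holds, the right side is at least $nE_{\rm O}(c)-o(n)$.*

Let $G(\theta)$ be the mean of $F$ under $\bigotimes_ap_{\theta_a}$. For a random intensity vector $\Theta$, let $X$ have conditional law $\bigotimes_ap_{\Theta_a}$, and put
$$\mathcal L^\sharp(\Theta)=I(X\|\Pi)+s\,\mathbb E(nc-G(\Theta))^++sL\,\mathbb E\big||\Theta|-n\big|.$$
The next lemma bounds the intensities of the best mixture.

**Lemma 4.** *If $E_{\rm C}(c)<\infty$ and $R\ge\lambda_+e^{2+2sL}$, there is a random $\Theta\in[0,R]^{\mathcal A}$ with $|\Theta|\le n$ and*
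$$\mathcal L^\sharp(\Theta)\le nE_{\rm C}(c)+me^{-R}+o(n).$$

The last two lemmas concern a single letter. Fix $\eta\in(0,1)$ and $0<\omega_-\le\omega_+$. For $\omega\in[\omega_-,\omega_+]$, an integer $R\ge\max\{2,\omega_+\}$ and $K\ge1$, put
$$M=R^5,\qquad\beta=\frac1{KM},\qquad\theta^t=(1-t)\theta+t\omega,\qquad T_\theta=\mathrm{Bin}(M,\theta^\beta/M).\tag{4}$$
We compare $T_\theta$ with $p_\theta$, first in relative entropy and then in score.

**Lemma 5.** *For every $\Gamma>0$ there are $\tau\in(0,1]$ and $K_1$, depending only on $\eta,\Gamma,\omega_-$, with the following property. Let $K\ge K_1$, let $\mu$ be any law on $[0,R]$, and put $\nu=\int p_\theta\,d\mu$ and $\nu'=\int T_\theta\,d\mu$. Then*
$$I(\nu\|p_\omega)-I(\nu'\|p_\omega)\ge(1-\eta)\beta\,I(\nu\|p_\omega)+\Gamma\beta\,\mu([0,\tau])-\frac{2R^2}{M^2}.$$

**Lemma 6.** *Let $\phi$ be concave and $L$-Lipschitz on $[0,\infty)$, with supergradients $g(k)\in[-L,L]$ at the integers. Assume $\phi(u)\ge\phi(0)+g(0)u-L'u^2$ on $[0,1]$, and put $h(k)=g(k)(\omega-k)$. For every $\tau\in(0,1]$ there is $K_2$, depending only on $\eta,\tau,\omega_+,L'$, such that for $K\ge K_2$, $\theta\in[0,R]$ and $t\in[0,1]$,*
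$$T_\theta(\phi)-p_\theta(\phi)\ge\beta\big((1-t)p_\theta+tT_\theta\big)(h)-\eta\beta-2L(\omega_++1)\beta\,\mathbb 1\{\theta\le\tau\}-\frac{C_0LR^4}{M^2},$$
*where $C_0$ is an absolute constant.*

At letters with $\theta\le\tau$ there is too little variance to remove, and Lemma 6 records a loss. The term with $\Gamma$ in Lemma 5 pays for it.

### C. Additive Monitors

We now drop concavity and let $F(N)=\sum_a\phi_a(N_a)$, with scores satisfying $\phi_a(0)=0$ and $|\Delta\phi_a|\le L$. Under pointwise convergence, the pairs $(\lambda_a,\phi_a)$ lie in a compact metric space. Along a subsequence their empirical law therefore converges to some $\rho$. Put $\bar\lambda=\int\lambda\,d\rho=\lim n/m$. We exclude the trivial case in which $\phi$ equals one fixed linear function $\rho$-almost surely. Then
$$\Lambda(v,r)=\bar\lambda^{-1}\int\log p_\lambda\big(e^{v\phi(k)+rk}\big)\,d\rho$$
has a positive definite Hessian. Let $r(v)$ solve $\partial_r\Lambda=1$, and put
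$$c(v)=\partial_v\Lambda(v,r(v)),\qquad J(v)=vc(v)+r(v)-\Lambda(v,r(v)).$$
The threshold $c(v)$ increases strictly and continuously from $c(0)$, the typical value of the monitor under $f_0$. A *moment sequence* is one of the form $k\mapsto\mathbb EW^k$ with $W\ge0$.

**Theorem 7.** *(a) For $v>0$ we have $E_{\rm O}(c(v))=J(v)$. The outliers are separable at $c(v)$ if and only if, with positive $\rho$-probability, $e^{v\phi}$ is not a moment sequence.*

*(b) The outliers are separable at no $c(v)$, $v>0$, if and only if $\rho$-almost surely*
$$(-\Delta)^j\phi(k)\ge0\qquad\text{for all }j\ge2,\ k\ge0.\tag{5}$$
*Otherwise they are separable at $c(v)$ for all sufficiently small $v>0$.*

The passage from (a) to (b) is the classical description of infinitely divisible moment sequences [14]. We include its short proof. Two special cases are useful below.

*1) Special Case: Nonconvex Scores.* Moment sequences are log-convex. If $\phi$ is not convex with positive $\rho$-probability, the outliers are separable at every $c(v)$.

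*2) Special Case: Eventually Affine Scores.* Suppose $\mathbb EW^k=Cx^k$ for all large $k$. Then $\mathbb EW^k(W-x)^2=0$ for such $k$, so $W\in\{0,x\}$ and the identity holds for all $k\ge1$. Scores that are affine for large $k$, but not on all of $k\ge1$, therefore give separable outliers at every $c(v)$.

### D. Transient and Quickest Change Detection

Slide the window along a stream whose law changes from $f_0$ to $f_1$ at time $t_1$. Let $t_S$ be the time of the first alarm, and $t_I$ the time of the first alarm confirmed as in Section IV. The average run length of a stopping time $t$ is its mean $\mathbb E_\infty t$ when there is no change.

**Corollary 8.** *Fix $\epsilon>0$ and let $n\to\infty$.*

*(a) For all $f_1$, $t_1$ and horizons $T$, we have $P_{f_1,t_1}(t_S\le T,\ t_I\ne t_S)\le Te^{-n\epsilon^2/(2\ell^2)}$.*

*(b) $\frac1n\log\mathbb E_\infty t_S\to E_{\rm O}(c)$ and $\liminf\frac1n\log\mathbb E_\infty t_I\ge E_{\rm C}(c-\epsilon)-\epsilon$.*

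*(c) Both rules satisfy $P_{f_1,t_1}(t\ge t_1+n\mid t\ge t_1)\to0$, uniformly over $t_1$ and over $f_1$ with $\bar q(f_1)\ge c+\epsilon$. Every stopping time $t$ with this property has $\limsup\frac1n\log\mathbb E_\infty t\le E_{\rm C}(c+\epsilon)$.*

At a regular threshold, the second test thus raises the run length exponent from $E_{\rm O}$ to arbitrarily near $E_{\rm C}$, which is optimal. With high probability it leaves the alarm time unchanged over any polynomial horizon.

## VI. Comparison to Other Detection Schemes

Theorem 7 and its special cases give the following verdicts for uniform $f_0$ with $n/m\to\lambda$. Each holds at every threshold $c(v)$, $v>0$.

| Monitor | Score, up to a constant | Separable? |
|---|---|---|
| Moving average | $w_ak$ | No |
| Many unseen letters | $\mathbb 1\{k=0\}$ | No |
| Hellinger distance | $k-2\sqrt{\lambda k}$ | No |
| Total variation, $\lambda\le1$ | $\lvert k-\lambda\rvert$ | No |
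| Total variation, $\lambda>1$ | $\lvert k-\lambda\rvert$ | Yes |
| Huber statistic [5], fixed cutoff $\ge1$ | Huber loss of $k-\lambda$ | Yes |
| Few singletons [4] | $-\mathbb 1\{k=1\}$ | Yes |

The total variation test has a convex acceptance region, so it is admissible at every $n$ [12]. There is no contradiction, because a harmless test loses a positive but vanishing amount of power. Once such a loss is tolerated, convexity, which is the case $j=2$ of (5), no longer protects a test.

The generalized likelihood ratio test over the whole simplex has a score that is not Lipschitz, but it can be treated by approximation. The underlying fact that $k^k$ is a Laplace transform is known [15].

**Corollary 9.** *Let $q(f)=I(f\|f_0)$ and let the empirical law of the $\lambda_a$ converge to $\rho$. The outliers are not separable at any $c>\bar\lambda^{-1}\int p_\lambda(k\log(k/\lambda))\,d\rho$.*

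## VII. Complexity

For a general monitor, we do not know how to compute the projection in Section IV efficiently. For additive monitors, an additive second test of the kind used in [6], [7] suffices.

Minimize $\sum_aI(\nu_a\|p_{\lambda_a})$ over $\nu_a=\int p_{nf(a)}\,\pi(df)$, with $\pi$ supported on $\mathcal D$, and call the minimizer $(\nu_a^\circ)$. Use
$$D=\frac1n\sum_a\log\frac{\nu^\circ_a(N_a)}{p_{\lambda_a}(N_a)},\qquad c^D=\frac1n\sum_aI(\nu^\circ_a\|p_{\lambda_a})-\epsilon.$$
This is an information projection on $\mathcal A\times\mathbb N$, so the proof of Theorem 1(a) applies for $\epsilon\ge4\ell/\sqrt n$. By (A7) below, the only changes are a further error $\ell/\sqrt n$ in the mean of $D$ and a factor $e\sqrt n$ in $P_0(B)$.

The lower bound (14) in the proof of Theorem 7 uses only the marginals $\nu_a$. Hence this test separates at $c(v)$ whenever any test does. Each step of the window changes at most two counts, so after initialization it costs $O(1)$ table look-ups per sample.

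## VIII. Conclusion

For concave monitors on large alphabets, the outliers can be separated from every change exactly when the information projection fails to describe them. For additive monitors, the obstruction to separation at all thresholds is complete monotonicity of the second differences of the score.

Theorem 2 leaves out a null set of thresholds, and its proof gives only a small lower bound on $E_{\rm C}-E_{\rm O}$. The size of this gap and efficient second tests for non-additive monitors remain open.

## Appendix A: Inequalities

**(A1) Pythagorean inequality [2].** If $P^\circ$ minimizes $I(\cdot\|Q)$ over a convex set containing $P$, then $I(P\|Q)\ge I(P\|P^\circ)+I(P^\circ\|Q)$.

**(A2) Variational bound [16].** $I(P\|Q)\ge P(h)-\log Q(e^h)$. In particular, $P(B)\log(1/Q(B))\le I(P\|Q)+\log2$.

**(A3) Conditioning.** $I(X\|Q)=\mathbb E\,I(P_{X|Z}\|Q)-\mathrm{MI}(X;Z)$, and $0\le\mathrm{MI}(X;Z)\le H(Z)$ for discrete $Z$. If $Q$ is a product law, $I(\cdot\|Q)$ is superadditive over blocks of coordinates.

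**(A4) Concentration [16].** Suppose a function of $n$ independent variables changes by at most $\ell$ when one variable changes. Then it deviates from its mean by $x$ or more, in a given direction, with probability at most $e^{-2x^2/(n\ell^2)}$. An $L$-Lipschitz function (in $\ell_1$) of independent $Y_a$ has variance at most $L^2\sum_a\operatorname{Var}Y_a$.

**(A5) Poisson logarithmic Sobolev inequality [17].** If $h=\nu/p_\omega>0$, then $I(\nu\|p_\omega)\le\omega\,p_\omega(\Delta h\,\Delta\log h)$.

**(A6) Poisson approximation.** For $\theta\le M/2$, $I(\mathrm{Bin}(M,\theta/M)\|p_\theta)\le2\theta^2/M^2$ [18, Theorem 1]. The total variation distance between the Bernoulli and Poisson laws of mean $x$ is at most $x^2$.

**(A7) Poissonization.** Let $X$ count the first $n'$ terms of an i.i.d. sequence, where $n'\sim p_n$ is independent of it, and let $N$ count the first $n$. Then $\|X-N\|_1=|n'-n|$ has mean at most $\sqrt n$. Each extra sample adds at most $\log(n/\lambda_-)\le\ell$ to the relative entropy. Hence, when the sequence is drawn from $f\sim\pi$,
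$$|G(nf)-n\bar q(f)|\le L\sqrt n,\qquad I(X\|\Pi)\le I(P_\pi\|P_0)+\ell\sqrt n.$$
Conditioning on $n'=n$ gives $P_0(N\in\cdot)\le e\sqrt n\,\Pi(\cdot)$. The monotone coupling of Poisson laws shows that $G$ is $L$-Lipschitz in $\ell_1$.

## Appendix B: Proofs of Theorems

### A. Proof of Theorem 1

(a) Markov's inequality gives $P_0(D\ge c^D)\le e^{-nc^D}$, and $c^D\ge E^n_{\rm C}(c-\epsilon)-\epsilon$.

On $\mathcal D$ we have $1/n\le f/f_0\le n/\lambda_-$. So $nD$ and $nq(\hat f)$ are symmetric functions that change by at most $\ell$ when one sample changes.

Put $j'=\max\{j,1\}$ and $f=(j'f_0+(n-j')f_1)/n\ge f_0/n$. A sample from $P_f$ can be generated with $\mathrm{Bin}(n,j'/n)$ draws from $f_0$ and the rest from $f_1$. This number differs from $j$ by at most $\sqrt n/2+1\le\sqrt n$ on average. The means of $D$ and $q(\hat f)$ on the given window are therefore within $\ell/\sqrt n\le\epsilon/2$ of their means under $P_f$.

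If $f\notin\mathcal D$, the mean of $q(\hat f)$ is below $c-\epsilon/2$. If $f\in\mathcal D$, then (A1) gives $n\,\mathbb E_fD\ge I(P^\circ\|P_0)$, so the mean of $D$ is at least $c^D+\epsilon/2$. In either case (A4) gives the claim.

(b) Let $\pi$ attain $E^n_{\rm C}(c+\epsilon)$, assumed finite. By (A4), $P_\pi(A_c)\to1$, so $P_\pi(B)\to1$. Apply (A2) and let $\epsilon\downarrow0$. ∎

### B. Proof of Lemma 3

By (A2), $\mathcal L(Y)\ge-\log\mathbb E\exp\big(-s(nc-F(X))^+-sL\big||X|-n\big|\big)$ with $X\sim\Pi$. Under the coupling in (A7),
$$(nc-F(X))^++L\big||X|-n\big|\ge(nc-F(N))^+.$$
This proves the first claim.

For the second, fix $\delta>0$. Since $|q|\le L$,
$$\mathbb E_0\,e^{-sn(c-q(\hat f))^+}\le\sum_{j=0}^{j_0}P_0(A_{c-j\delta})\,e^{-sn(j-1)\delta}$$
with $j_0$ independent of $n$. By (1), each term is at most $\exp(-n(E_{\rm O}(c)-s\delta)+o(n))$. Let $\delta\downarrow0$. ∎

### C. Proof of Lemma 4

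Let $\pi$ attain $E^n_{\rm C}(c)$, and put $\Theta'=nf$ with $f\sim\pi$. By (A7), $\mathcal L^\sharp(\Theta')\le nE_{\rm C}(c)+o(n)$.

Let $Z_a=\mathbb 1\{\Theta'_a>R\}$ and $U=\mathbb E\sum_aZ_a\Theta'_a$. Obtain $\Theta$ from $\Theta'$ by resetting each coordinate with $Z_a=1$ to $\lambda_a$. Then $|\Theta|\le n$, and the two penalty terms together grow by at most $2sLU$.

Let $X'$ and $X$ be the corresponding counts, and put $y=2+2sL$. On $\{Z_a=1\}$, (A2) gives
$$I(P_{X'_a|Z}\|p_{\lambda_a})\ge y\,\mathbb E[\Theta'_a|Z]-\lambda_ae^y\ge(y-1)\,\mathbb E[\Theta'_a|Z].$$
Given $Z$, the remaining block of $X'$ has relative entropy $I(P_{X|Z}\|\Pi)$. Hence, by (A3),
$$I(X'\|\Pi)\ge I(X\|\Pi)+(y-1)U-H(Z).$$
Comparison with a Bernoulli law of odds $e^{-R}$ gives $H(Z_a)\le R\,\mathbb EZ_a+e^{-R}$. Thus $H(Z)\le U+me^{-R}$, and $I(X\|\Pi)\le I(X'\|\Pi)-2sLU+me^{-R}$. ∎

### D. Proof of Lemma 5

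Let $\Theta\sim\mu$ and $w=\mu([0,\tau])$. Given $\Theta$, let $X_t\sim p_{\Theta^t}$ and $Y\sim T_\Theta$. Put $I_t=I(X_t\|p_\omega)$ and $\hat\theta_t(k)=\mathbb E[\Theta^t\mid X_t=k]$. Take $K\ge1/\tau$. Then $\Theta^t$ varies by at most $\beta R\le\tau$ over $0\le t\le\beta$, and on this range
$$\mathbb P(X_t=0,\ \Theta^t\le2\tau)\ge e^{-2}w.\tag{6}$$

*Thinning.* For $t>0$, the density $h_t$ of $X_t$ with respect to $p_\omega$ satisfies $h_t(k+1)/h_t(k)=\hat\theta_t(k)/\omega$. Since $\omega-\Theta=(\omega-\Theta^t)/(1-t)$,
$$\frac{dI_t}{dt}=\mathbb E\big[(\omega-\Theta)\,\Delta\log h_t(X_t)\big]=-\frac1{1-t}\,\mathbb E\Big[(\hat\theta_t(X_t)-\omega)\log\frac{\hat\theta_t(X_t)}\omega\Big].\tag{7}$$
The last integrand is nonnegative, and by (A5) its mean is at least $I_t$. The function $I_t$ is continuous at $0$, so
$$I_0-I_\beta\ge\beta I_0.\tag{8}$$

*Passing to the binomial.* Given $\Theta$, run Bernoulli trials with success probability $\Theta^\beta/M$. The information that $j$ trials carry about $\Theta$ is concave in $j$. A Poisson number of trials with mean $M$ thus carries no more than $M$ trials do. Its successes and failures are conditionally independent variables $X_\beta\sim p_{\Theta^\beta}$ and $Z\sim p_{M-\Theta^\beta}$. Therefore
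$$\mathrm{MI}(\Theta;Y)\ge\mathrm{MI}(\Theta;X_\beta)+\mathcal J,\qquad\mathcal J:=\mathrm{MI}(\Theta;Z\mid X_\beta).$$
The laws $T_\theta$ and $p_{\theta^\beta}$ have equal means, so $I(T_\theta\|p_\omega)=I(T_\theta\|p_{\theta^\beta})+I(p_{\theta^\beta}\|p_\omega)$. With (A3) and (A6), this gives
$$I(\nu\|p_\omega)-I(\nu'\|p_\omega)+2R^2/M^2\ge(I_0-I_\beta)+\mathcal J.\tag{9}$$

*Small intensities.* We show that the right side of (9) is at least $\Gamma\beta w/\eta$.

Suppose first that $\hat\theta_\beta(0)<3\tau$. We have $\hat\theta_t(0)=\mathbb E\Theta^te^{-\Theta^t}/\mathbb Ee^{-\Theta^t}$. Hence $\hat\theta_t(0)\le e^{2\tau}(\hat\theta_\beta(0)+\tau)\le30\tau$ for $t\le\beta$. Keep only the event $X_t=0$ in (7) and use (6). For $30\tau\le\omega_-/2$ this gives
$$I_0-I_\beta\ge\beta e^{-2}w\,\frac{\omega_-}2\log\frac{\omega_-}{30\tau}.$$
Fix $\tau$ small enough that this is at least $\Gamma\beta w/\eta$.

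Suppose next that $\hat\theta_\beta(0)\ge3\tau$. Let $\bar p$ be the law of $Z$ given $X_\beta=0$. For $y>0$, Hoeffding's lemma gives
$$\log\bar p\big((1+y)^k\big)\le y(M-\hat\theta_\beta(0))+y^2R^2/8.$$
For $x\le2\tau$, apply (A2) with $h(k)=k\log(1+y)$ and $y=\tau/(2M)$. As $M\ge R^2$,
$$I(p_{M-x}\|\bar p)\ge y\tau-My^2=\tau^2/(4M).$$
By (6), $\mathcal J\ge e^{-2}w\tau^2K\beta/4$. This is at least $\Gamma\beta w/\eta$ for large $K$.

Finally, combine this bound and (8) in (9), with weights $\eta$ and $1-\eta$. ∎

### E. Proof of Lemma 6

Put $d_k=-\Delta^2\phi(k)\in[0,2L]$ and $\kappa=\sum_kp_\theta(k)d_k$. Implied constants in this proof are absolute.

*The gain from the binomial.* Let $x=\theta^\beta/M\le1$. Every sequence satisfies
$$\psi(j)=\psi(0)+j\Delta\psi(0)+\sum_{i\ge0}(j-i-1)^+\Delta^2\psi(i).$$
If $\psi$ is concave, replacing a Poisson argument of mean $x$ by a Bernoulli argument of mean $x$ therefore raises its expectation by at least
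$$(x-1+e^{-x})\,|\Delta^2\psi(0)|\ge x^2|\Delta^2\psi(0)|/3.$$
Write a $p_{\theta^\beta}$ variable as a sum of $M$ Poisson terms and replace them one at a time. At each step, (A6) shows that the sum of the other terms is within $3R^2/M$ of $p_\theta$ in total variation. Hence
$$T_\theta(\phi)-p_{\theta^\beta}(\phi)\ge\frac{\theta^2\kappa}{3M}-O(LR^4/M^2).$$
The function $\theta\mapsto p_\theta(\phi)$ has derivative $p_\theta(\Delta\phi)$ and second derivative at least $-2L$. It follows that
$$T_\theta(\phi)-p_\theta(\phi)\ge\beta\big[(\omega-\theta)p_\theta(\Delta\phi)+K\theta^2\kappa/3\big]-O(LR^4/M^2).\tag{10}$$

*Differences versus supergradients.* Since $kp_\theta(k)=\theta p_\theta(k-1)$,
$$p_\theta(h)-(\omega-\theta)p_\theta(\Delta\phi)=\omega\,p_\theta\big(g(k)-\Delta\phi(k)\big)+\theta\,p_\theta\big(\Delta\phi(k)-g(k+1)\big).\tag{11}$$
Concavity gives $\Delta\phi(k)-g(k+1)\le d_k$ for $k\ge0$, and $g(k)-\Delta\phi(k)\le d_{k-1}$ for $k\ge1$.

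It remains to treat $g(0)$. On $[0,1]$, the function $\phi$ lies below the line through its values at $1$ and $2$. So $\phi(u)\le\phi(0)+u\Delta\phi(0)+d_0$, and the assumption on $\phi$ gives
$$g(0)-\Delta\phi(0)\le L'u+d_0/u.$$
Fix $u\in(0,1]$ with $\omega_+L'u\le\eta$. We have $\sum_{k\ge1}p_\theta(k)d_{k-1}\le\theta\kappa$ and $p_\theta(0)d_0\le\kappa$. Thus (11) is at most
$$\eta+\big(\omega_+/u+(\omega_++1)\theta\big)\kappa.$$
Take $K_2=3\omega_+/(u\tau^2)+3(\omega_++1)/\tau$. For $\theta>\tau$, this bound is at most $\eta+K\theta^2\kappa/3$. For $\theta\le\tau$, the expression (11) is at most $2L(\omega_++1)$. With (10), this proves the lemma for $t=0$.

*General $t$.* Apply (A6) to $T_\theta$ and to its size-biased version, which is a shifted binomial with $M-1$ trials. This gives $\sum_k(\omega+k)|T_\theta(k)-p_\theta(k)|=O(R^3/M)$. Hence $\beta|T_\theta(h)-p_\theta(h)|=O(LR^3/M^2)$, which is absorbed in the error term. ∎

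### F. Proof of Theorem 2

By (2) and Theorem 1, $E_{\rm S}\le E_{\rm O}\le E_{\rm C}$ at $c$.

*1 implies 3.* Suppose $\limsup\bar q(f^*)\ge c$. The point mass at $f^*$ then shows that $E_{\rm C}(c-\epsilon)\le E_{\rm S}(c)$ for every $\epsilon>0$. By continuity, all three exponents coincide at $c$, so the outliers are not separable.

*3 implies 2.* By (A4), $P_{f^*}(A_c)$ is exponentially small. Apply (2).

*2 implies 1.* We have $E_{\rm S}<E_{\rm C}$ and must show $E_{\rm O}<E_{\rm C}$. We may assume $E_{\rm C}<\infty$. Take $s$ from (1).

**Step 1: the target.** Let $\tilde f$ minimize $I(f\|f_0)+s(c-q(f))^+$ over the simplex. The minimum is at most $E^n_{\rm S}(c)$. Moving mass between two letters changes the penalty at rate at most $2sL$. So the numbers $\log(\tilde f(a)/f_0(a))$ differ from each other by at most $2sL$. Thus $\omega=n\tilde f$ satisfies $|\omega|=n$ and $|\log(\omega_a/\lambda_a)|\le2sL$.

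Set $\omega_\pm=\lambda_\pm e^{\pm2sL}$ and $\Gamma=2sL(\omega_++1)+1$. Given $\eta$, take $\tau$ from Lemma 5 and $K=\max\{1,K_1,K_2\}$. Neither depends on $R$. For a large integer $R$, take $\Theta$ from Lemma 4. Given $\Theta$, let $X_a\sim p_{\Theta_a}$ and $Y_a\sim T_{\Theta_a}$ all be independent, where letter $a$ uses $\omega_a$ in (4). Let $m_\tau$ be the number of letters with $\Theta_a\le\tau$. Below, $C$ denotes constants that do not depend on $n,\eta,K,R$.

**Step 2: relative entropy.** Put $\Pi_\omega=\bigotimes_ap_{\omega_a}$ and $V=I(X\|\Pi_\omega)$. Order the letters and replace $X_a$ by $Y_a$ one at a time. By the chain rule, step $a$ lowers $I(\cdot\|\Pi_\omega)$ by the mean of the left side of Lemma 5. Here $\mu$ is the law of $\Theta_a$ given $(Y_{<a},X_{>a})$. By convexity,
$$\sum_a\mathbb E\,I(P_{X_a|Y_{<a},X_{>a}}\|p_{\omega_a})\ge\sum_a\mathbb E\,I(P_{X_a|X_{>a}}\|p_{\omega_a})=V.$$
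Hence
$$I(Y\|\Pi_\omega)\le(1-\beta+\eta\beta)V-\Gamma\beta\,\mathbb Em_\tau+2mR^2/M^2.$$

The function $\log(\Pi_\omega/\Pi)(x)=\sum_ax_a\log(\omega_a/\lambda_a)$ is linear. It is bounded in absolute value by $2sL|x|$ and equals $nI(\tilde f\|f_0)$ at $\omega$. Therefore $V\le Cn$. Since $\mathbb EY=(1-\beta)\mathbb EX+\beta\omega$, we obtain
$$I(Y\|\Pi)\le(1-\beta)I(X\|\Pi)+\beta nI(\tilde f\|f_0)-\Gamma\beta\,\mathbb Em_\tau+Cn\big(\eta\beta+R^2/M^2\big).\tag{12}$$

**Step 3: the monitor.** Fix $\Theta=\theta$. Let $\mathbb E_t$ denote expectation over $x\sim\bigotimes_a((1-t)p_{\theta_a}+tT_{\theta_a})$, and put $y(t)=\mathbb E_tF(x)$. Then $y(0)=G(\theta)$ and $y(1)=\mathbb E[F(Y)\mid\Theta=\theta]$. Also
$$y'(t)=\sum_a\mathbb E_t\big[T_{\theta_a}(\phi_a)-p_{\theta_a}(\phi_a)\big],$$
where $\phi_a$ is $F$ as a function of coordinate $a$, with the other coordinates fixed at $x$. By (3), Lemma 6 applies to every $\phi_a$. Summing over $a$ and using the concavity of $F$,
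$$y'(t)\ge\beta\,\mathbb E_t\langle g(x),\omega-x\rangle-\xi\ge\beta\big(F(\omega)-y(t)\big)-\xi,$$
where $\xi=2L(\omega_++1)\beta m_\tau+Cn(\eta\beta+R^4/M^2)$.

Integrating gives $y(1)-F(\omega)\ge e^{-\beta}(G(\theta)-F(\omega))-\xi$. Since $|G(\theta)-F(\omega)|\le2Ln$,
$$(nc-y(1))^+\le(1-\beta)(nc-G(\theta))^++\beta n(c-q(\tilde f))^++\xi+Ln\beta^2.\tag{13}$$

**Step 4: conclusion.** Given $\Theta$, both $F(Y)$ and $|Y|$ have variance $O(n)$ by (A4), and the mean of $|Y|-n$ is $(1-\beta)(|\Theta|-n)$. Insert (12) and (13) into $\mathcal L(Y)$. By the choice of $\Gamma$, the terms in $m_\tau$ have a nonpositive sum. So
$$\mathcal L(Y)\le(1-\beta)\mathcal L^\sharp(\Theta)+\beta nE^n_{\rm S}(c)+Cn\big(\eta\beta+R^4/M^2\big)+O(\sqrt n).$$
Divide by $n$, let $n\to\infty$, and apply Lemmas 3 and 4:
$$E_{\rm O}\le E_{\rm C}-\beta(E_{\rm C}-E_{\rm S})+C\beta\big(\eta+K/R+KR^5e^{-R}\big).$$
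Choose $\eta$ small, which fixes $K$, and then choose $R$ large. This gives $E_{\rm O}<E_{\rm C}$. ∎

### G. Proof of Theorem 7

We first record an upper bound on the exponents.

*Claim.* Let the $Y_a$ be independent with bounded variances. Suppose
$$\mathbb E|Y|=n+o(n),\qquad\mathbb EF(Y)\ge nc'-o(n),\qquad I(Y\|\Pi)\le nE+o(n).$$
Then $E_{\rm O}(c)\le E$ for every $c<c'$. If each $Y_a$ is mixed Poisson, then also $E_{\rm C}(c)\le E$.

For the first part, (A4) gives $\mathcal L(Y)\le nE+o(n)$ at threshold $c'$, for every $s$. Lemma 3 gives $\mathcal L(Y)\ge-\log(P_0(A_c)+e^{-sn(c'-c)})$. Take $s$ large.

For the second, let $\Theta_a$ be the independent mixing intensities and fix a small $\delta>0$. Add independent $p_{\delta\lambda_a}$ counts to $Y$ and list all the samples in random order. Output the first $n$, or a failure symbol if there are fewer. Given $\Theta$ and success, the output is i.i.d. with p.m.f. $f\propto\Theta+\delta\lambda$. Under $\Pi$, given success, it has law $P_0$.

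With probability $\alpha\to1$ we have success, $\big||\Theta|-n\big|\le\delta n/2$ and $G(\Theta)\ge n(c'-\delta)$. On this event $\|nf-\Theta\|_1\le3\delta n$, so $\bar q(f)\ge c$ by (A7). Let $\pi$ be the law of $f$ given this event. Data processing and (A3) give $I(Y\|\Pi)\ge\alpha I(P_\pi\|P_0)-\log2$. This proves the claim.

*The outlier exponent.* Let $\nu^v_{\lambda,\phi}(k)\propto p_\lambda(k)e^{v\phi(k)+r(v)k}$. The Chernoff bound and (A7) give $E_{\rm O}(c(v))\ge J(v)$. The claim, applied to $Y_a\sim\nu^{v'}_{\lambda_a,\phi_a}$ with $v'\downarrow v$, gives equality.

A mixed Poisson law has the form $k!\,\nu(k)=\int\theta^ke^{-\theta}d\mu$. So $\nu^v_{\lambda,\phi}$ is mixed Poisson exactly when $e^{v\phi}$ is a moment sequence. The representing variable then lies in $[0,e^{vL}]$. By weak compactness, the set $\Phi_v$ of such scores is closed.

*Separation.* Let $d(\lambda,\phi)$ be the $\ell_1$ distance from $\nu^v_{\lambda,\phi}$ to the set of mixed Poisson laws. That set is closed, because tightness of mixed Poisson laws implies tightness of their mixing laws. So $d$ is continuous and vanishes exactly when $\phi\in\Phi_v$.

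Let $\pi$ be supported on $\{\bar q\ge c'\}$ and put $\nu_a=\int p_{nf(a)}\,d\pi$. Write $\log(\nu_a/p_{\lambda_a})$ as the sum of $\log(\nu_a/\nu^v_{\lambda_a,\phi_a})$ and $\log(\nu^v_{\lambda_a,\phi_a}/p_{\lambda_a})$. Pinsker's inequality and (A7) give
$$\frac1n\sum_aI(\nu_a\|p_{\lambda_a})\ge\frac1{2\bar\lambda}\int d^2\,d\rho+J(v)-v(c(v)-c')-o(1).\tag{14}$$
By (A3) and (A7), the left side is at most $\frac1nI(P_\pi\|P_0)+o(1)$. If $\rho(\phi\notin\Phi_v)>0$, we conclude that $E_{\rm C}(c(v)-)>J(v)$. Theorem 1(a) then gives separation.

*No separation.* Suppose $\phi\in\Phi_v$ almost surely. Let $\phi'_a$ be a nearest point of $\Phi_v$ to $\phi_a$. The average distance between them tends to zero. A product of two independent copies of the representing variable shows that $\Phi_v\subseteq\Phi_{2v}$. Hence, for $0<\alpha<1$,
$$Y_a\sim(1-\alpha)\nu^v_{\lambda_a,\phi'_a}+\alpha\nu^{2v}_{\lambda_a,\phi'_a}$$
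is mixed Poisson. By continuity and convexity, the claim applies with
$$c'=(1-\alpha)c(v)+\alpha c(2v)>c(v),\qquad E=(1-\alpha)J(v)+\alpha J(2v).$$
Letting $\alpha\downarrow0$ gives $E_{\rm C}(c(v)+)\le J(v)$. Theorem 1(b) completes part (a).

*Part (b).* It suffices to prove two implications: membership in $\Phi_v$ along a sequence $v\downarrow0$ implies (5), and (5) implies membership in every $\Phi_v$.

Suppose $e^{v\phi(k)}=\mathbb EW_v^k$. Then $b=\lim\phi(k)/k$ exists and $W_v\le e^{vb}$. So $e^{v(\phi(k)-bk)}$ is a moment sequence on $[0,1]$, and applying $(-\Delta)^j$ to it gives a nonnegative sequence. Divide by $v$ and let $v\downarrow0$ to obtain (5).

Conversely, assume (5). Hausdorff's moment theorem gives $\Delta^2\phi(k)=\int_{[0,1]}w^k\sigma(dw)$ for a finite positive measure $\sigma$. There is no atom at $1$, because $\Delta\phi$ is bounded. Thus
$$\phi(k)=k\phi(1)+\int_{[0,1)}\frac{w^k-1+k(1-w)}{(1-w)^2}\,\sigma(dw).\tag{15}$$
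Restrict the integral to $w\le1-\delta$. The result has the form $\phi^\delta(k)=b'k+\int(w^k-1)\,\sigma'(dw)$ with $\sigma'$ finite. Then $e^{v\phi^\delta}$ is the moment sequence of $e^{vb'}\prod_iw_i$, where the $w_i$ form a Poisson process of intensity $v\sigma'$. Each $\phi^\delta$ is $L$-Lipschitz and $\phi^\delta\uparrow\phi$ as $\delta\downarrow0$. Since $\Phi_v$ is closed, $\phi\in\Phi_v$. ∎

### H. Proof of Corollary 8

Part (a) follows from Theorem 1(a) by a union bound.

For (b), consider a sliding window rule whose window event has probability $x$ under $P_0$. A union bound shows that its average run length is at least $1/(2x)$. Disjoint windows show that it is at most $n/x$.

For (c), the window starting at $t_1$ is independent of $\{t\ge t_1\}$. By (A4) and Theorem 1(a), it is a confirmed alarm with probability tending to one.

For the converse, let $\pi$ attain $E^n_{\rm C}(c+\epsilon)$. Apply (A2) conditionally on $\{t\ge t_1\}$. This gives
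$$P_\infty(t<t_1+n\mid t\ge t_1)\ge x:=e^{-nE_{\rm C}(c+\epsilon)-o(n)}$$
uniformly in $t_1$. Hence $\mathbb E_\infty t\le n/x$. ∎

### I. Proof of Corollary 9

The score $\phi(k)=k\log(k/\lambda)$ has
$$\Delta^2\phi(k)=\int_0^\infty e^{-kz}\,\frac{(1-e^{-z})^2}{z^2}\,dz,$$
so (15) holds. Its truncations $\phi^\delta$ are Lipschitz, satisfy (5), and increase to $\phi$. Their alarm events $A_c^\delta$ lie in $A_c$. If $B$ is harmless for $A_c$, then $B\cap A_c^\delta$ is harmless for $A_c^\delta$.

For $v\ge0$, put $h_\delta(v,r)=vc+r-\Lambda_\delta(v,r)$, where $\Lambda_\delta$ is computed from $\phi^\delta$. As $\delta\downarrow0$, these concave functions decrease to the function $h$ computed from $\phi$.

Apply (A2) to the laws on $\{0,k_0\}$ with means $\lambda/2$ and $2\lambda$. For large $k_0$ and small $\delta$, both have mean score at least $(c+1)\lambda$. This gives $h_\delta(v,r)\le C-v-|r|/2$, so $h_\delta$ has compact superlevel sets. Its maximum is at some $v>0$, because $c>c_\delta(0)$. There $c=c_\delta(v)$ and $\max h_\delta=J_\delta(v)$. By Theorem 7 and the nesting of the superlevel sets,
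$$\limsup-\frac1n\log P_0(B)\le\lim_{\delta\downarrow0}\max h_\delta=\max h.$$

A maximizer $(v,r)$ of $h$ has $v\le1$, since $\Lambda=\infty$ otherwise. For $0<\alpha<1$, the Poisson exponential moments at $(\alpha v,\alpha r)$ are finite and continuous in $\lambda$. The Chernoff bound, (A7) and concavity then give
$$\liminf-\frac1n\log P_0(A_c)\ge h(\alpha v,\alpha r)\ge\alpha\max h.$$
Letting $\alpha\uparrow1$ shows that $P_0(B\mid A_c)\ge e^{-o(n)}$. ∎
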